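\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{url}

\newcommand{\Q}[1]{\textsf{P#1}}
\newcommand{\R}[1]{\textsf{R#1}}
\newcommand{\mO}{\mathsf{O}}
\newcommand{\mX}{\mathsf{X}}
\renewcommand*{\qed}{~\hfill$\square$}

\begin{document}

\title{Olivia Can Win}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Strategy Stealing Fails for Ultimate Tic-Tac-Toe on General Boards}
\institute{}
\maketitle

\begin{abstract}
Any family of winning lines defines a version of Ultimate Tic-Tac-Toe, in
which the same lines are used inside each field and between fields. We use
the rules in which won fields remain playable. In an ordinary positional game
the second player never has a winning strategy. Is this also true of Ultimate
games?

It is not. For every even $N\ge 2\cdot10^{10}$ we construct a point-transitive
family of lines on $N$ points whose Ultimate game is won by the second player.
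Adding one point that lies on no line hands the win to the first player. All
second-player wins are this fragile: for every family of lines, the first
player can avoid losing either before or after such a point is added.
\end{abstract}

\section{Introduction}

A \emph{pattern} $H$ is a finite set $V$ of \emph{points} with a nonempty
family of nonempty subsets called \emph{lines}. Its \emph{Ultimate game}
$U(H)$ has one \emph{field} for each $i\in V$, and field $i$ consists of the
\emph{spots} $(i,j)$ with $j\in V$. Xavier ($\mX$) and Olivia ($\mO$) take
turns marking an empty spot, and Xavier starts. We take the rules and the
names from Bertholon, G\'eraud-Stewart, Kugelmann, Lenoir and
Naccache~\cite{BGKLN}:
\begin{itemize}
\item The move $(i,j)$ \emph{sends} the opponent to field $j$, where the reply
must be made if that field is not full.
\item A player sent to a full field has a \emph{free move}, and may mark any
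empty spot. The first move is also free.
\end{itemize}
Field $i$ is won, once and for all, by the first player to have marked $(i,j)$
for all $j$ in some line. A won field remains playable. The game is won by the
first player to have won all the fields of some line, and is drawn if the
board fills up without this happening.

For the $3\times3$ grid this is Ultimate Tic-Tac-Toe, which Xavier
wins~\cite{BGKLN}. How much of his advantage comes from the rules, and how
much from the grid? In the ordinary positional game on any pattern, strategy
stealing shows that the first player can avoid losing~\cite{HJ,Beck}. That
argument needs an extra mark to be harmless, whereas in $U(H)$ an extra mark
removes a way of sending the opponent somewhere. We ask whether its conclusion
survives: \emph{is there a pattern on which Olivia wins?}

Call a point \emph{idle} if it lies on no line, and a pattern
\emph{point-transitive} if its automorphisms act transitively on its points.

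\begin{theorem}\label{thm:main}
For every $n\ge10^{10}$ there is a point-transitive pattern $H_{n,0}$ with
$2n$ points, whose lines have $101$ or $250$ points, with the following
property. Let $H_{n,d}$ be obtained from it by adding $d\ge0$ idle points.
Then Olivia has a winning strategy in $U(H_{n,d})$ if $d$ is even, and Xavier
has one if $d$ is odd.
\end{theorem}

We also show what Xavier can count on for an arbitrary pattern. In the
\emph{one-colour game} on $H$, two players alternately add a new point to a
common set, initially empty. Whoever first makes this set contain a line
wins.\footnote{This is the familiar impartial form of tic-tac-toe. Its
mis\`ere version is Notakto~\cite{PW}.}

\begin{theorem}\label{thm:xavier}
Let $H$ be any pattern.
\begin{enumerate}
\item[(a)] If the first player wins the one-colour game on $H$, then Xavier
can avoid losing $U(H)$.
\item[(b)] Xavier can avoid losing at least one of $U(H)$ and $U(H^+)$, where
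$H^+$ is $H$ with one more idle point.
\item[(c)] If $H$ has a line of $\ell$ points and play continues until the
board is full, then Xavier can win all but at most $2\ell-2$ fields.
\end{enumerate}
\end{theorem}

So on $H_{n,0}$ Xavier can secure all but $200$ of the fields, but he cannot
stop Olivia from aligning hers first. Throughout, $S+c$ and $S-c$ stand for
$S\cup\{c\}$ and $S\setminus\{c\}$.

\section{Keeping the initiative}\label{sec:rounds}

Xavier's strategy on the $3\times3$ grid was proved correct in~\cite{BGKLN}.
It circulated earlier, for instance in a post by Breitner~\cite{Breitner}, who
credits Lohner and notes that it was already known. Diamond~\cite{Diamond}
proposes random openings to avoid it, and George and Janoski~\cite{GJ} study
the symmetries of $n\times n$ variants. We know of no earlier treatment of
arbitrary patterns. Our question is similar in spirit to that of Johnson,
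Leader and Walters~\cite{JLW}, who found transitive avoidance games won by the
player who seems to be at a disadvantage.

The manoeuvres of this section are abstracted from the strategy
of~\cite[Section~2]{BGKLN}. What we need in addition is that they can be
repeated indefinitely, by either player and on any pattern. We call the player
who performs them the \emph{leader}, and the other the \emph{follower}.

As in~\cite{BGKLN}, the spots $(i,i)$ are \emph{doubles}. A point, or its
field, is \emph{spent} if its double is marked, and \emph{fresh} otherwise.
The \emph{mirror} of $(i,j)$ is $(j,i)$. An \emph{exit} is an empty spot whose
mirror is marked. A position is \emph{tidy} if it has no exit and every spot
with two fresh coordinates is empty.

\subsection{Holds and detours}

\begin{lemma}\label{lem:hold}
Suppose that the follower has just been sent to a spent field $s$ containing
exactly one exit $(s,t)$. The leader can answer every move $(s,q)$ with
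$q\ne t$ by its mirror. The follower then stays in field $s$ until playing
$(s,t)$. At that time the other exits on the board are the same as before.
\end{lemma}

\begin{proof}
Since $s$ is spent, $q\ne s$. Since $(s,q)$ was not an exit, $(q,s)$ is empty
and the answer is legal. It sends the follower back to field $s$, which is not
full because $(s,t)$ is empty. Marking a spot and its mirror changes no exit,
and can happen only finitely often.\qed
\end{proof}

We say that the leader \emph{holds} the follower in $s$.

Now suppose that the leader may play in field $w$, that $z\neq w$ is a spent
field with no exit, and that $(w,z)$ and $(z,w)$ are empty. A \emph{detour} to
$z$ consists in playing $(w,z)$ and holding the follower in $z$. It ends with
the move $(z,w)$, which sends the leader back to $w$, and it leaves the set of
exits unchanged.

\subsection{Rounds}

Suppose that the position is tidy and that the leader may play in a fresh
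field $c$. Let $Z$ be the set of points spent at this time. To \emph{collect}
in a field $w$ is to make a detour to each $z\in Z$ for which $(w,z)$ is
empty. A \emph{round at $c$} goes as follows.
\begin{enumerate}
\item The leader collects in $c$ and plays $(c,c)$.
\item Whenever the follower plays $(c,w)$, the leader collects in $w$ and
plays $(w,c)$.
\item The move $(c,u)$ that fills field $c$ is treated differently: the leader
collects in $u$, plays $(u,u)$, and holds the follower in $u$.
\end{enumerate}
In a \emph{last round}, step~3 is dropped and step~2 applies to $u$ as well.

\begin{figure}[!ht]
\[
\begin{array}{c|cccccc}
 & \;c_1\; & \;u_1\; & \;c_2\; & \;u_2\; & \;w_1\; & \;w_2\;\\ \hline
c_1\; & \mX & \mO & \mO & \mO & \mO & \mO\\
u_1\; & \boxed{\mO} & \mX & \mO & \mO & \mO & \mO\\
c_2\; & \mX & \mX & \mX & \mO & \mO & \mO\\
u_2\; & \mX & \mX & \boxed{\mO} & \mX & \mO & \mO\\
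w_1\; & \mX & \mX & \mX & \mX & \cdot & \cdot\\
w_2\; & \mX & \mX & \mX & \mX & \cdot & \cdot
\end{array}
\]
\caption{A possible board after Xavier has led two rounds. Each row is a
field. The boxed spots are the only breaks in his triangle of marks, and
Olivia's win will come from one of them.}
\end{figure}

\begin{lemma}\label{lem:round}
Rounds and last rounds are legal, and have the following properties.
\begin{enumerate}
\item[(i)] The follower only plays in fields that are spent at the time.
\item[(ii)] If $c$ is not the only fresh point, a round ends in a tidy
position whose set of spent points is $Z+c+u$. The leader then has a free
move, unless the board is full.
\item[(iii)] In a last round, for each $w\notin Z$, the leader marks all the
empty spots $(w,z)$ with $z\in Z+c$ before the follower adds any mark to field
$w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Between the detours of step~1 there is no exit, so they are legal. A detour
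only marks spots with a coordinate in $Z$. Hence after step~1 the empty spots
of field $c$ are exactly the $(c,w)$ with $w$ fresh, and their mirrors are
empty. After the follower plays $(c,w)$ the only exit is $(w,c)$, so the
detours from $w$ are legal too.

The follower is sent back to $c$ until it is full, so the leader collects in
every fresh field. The follower only plays in $c$ after step~1, and otherwise
only plays while being held. This gives (i) and (iii). The hold of step~3 ends
with $(u,c)$, which removes the only exit and sends the leader to a full
field. Every spot marked during the round has a coordinate in $Z+c+u$, which
gives (ii).\qed
\end{proof}

In each round the leader chooses $c$ and the follower chooses $u$, just as in
the one-colour game.

\section{A winning strategy for Olivia}\label{sec:strategy}

Olivia begins as the follower. If Xavier keeps the lead, she eventually wins a
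line of the fields that he concedes to her. If he gives up the lead at any
time, she takes it and wins with it. This section describes the pattern and
the strategy. Section~\ref{sec:analysis} shows that all the prescribed choices
exist and that they win.

\subsection{The pattern}

For an odd prime $p$, the integers $2pi+(i^2\bmod p)$ with $1\le i<p$ have
pairwise distinct nonzero differences~\cite{ET}. Take $24751<p<49502$, keep
$24751$ of these integers, and translate them so that the least is $0$. We
obtain a set $A\subseteq[0,5\cdot10^9)$ whose nonzero differences remain
distinct modulo any $n\ge10^{10}$. Split $A\setminus\{0\}$ into $250$ sets
$A_1,\dots,A_{250}$ of size $99$.

Call the elements of $\mathbb Z_n$ \emph{sites}. A \emph{pin} is a set of
$100$ sites of the form $\{h\}\cup\{h+a:a\in A_i\}$, and $h$ is its
\emph{head}. Two different translates of $A$ share at most one site, and two
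pins with the same head share only that head. Therefore:
\begin{itemize}
\item two different pins share at most one site;
\item every site is the head of $250$ pins.
\end{itemize}

The pattern $H_{n,d}$ has two points on each site, and $d$ idle points which
lie on no site. It has two kinds of lines.
\begin{itemize}
\item A \emph{long line} is any set of $250$ points on $250$ different sites.
\item A \emph{short line} of a pin consists of both points on its head and one
point on each of its $99$ other sites.
\end{itemize}
Translating the sites and swapping the two points on a site are automorphisms,
so $H_{n,0}$ is point-transitive.

The doubled sites will let Olivia control a parity. The pins let her threaten
to win a field while conceding little: once she has won a field on the head of
a pin, none of its short lines is of any use to Xavier.

\subsection{Picking fields}\label{sec:picking}

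Olivia chooses fields by an auxiliary procedure. It starts from an
\emph{admissible} triple $(D,T,Y)$ of sets of points, meaning that $T$ and $Y$
are disjoint from $D$ and that:
\begin{itemize}
\item $D$ meets at most $249$ sites, and at most $9$ sites contain exactly one
point of $D$;
\item $|T|\le3$, and $|V\setminus(D\cup T)|$ is odd;
\item $Y$ is empty, or lies on the sites of a single pin whose head meets $D$.
\end{itemize}
In the endgame, $D$ will consist of fields that Olivia has already won, $T$ of
the fields that she concedes, and $Y$ of further fields won by Xavier.

The points outside $D\cup T$ are \emph{available}. Two players alternately
pick an available point and add it to $T$, while $D$ and $Y$ stay fixed. We
call the player who starts \emph{Picker}. Her rules use the following terms.
\begin{itemize}
\item A site is \emph{touched} if it meets $T$.
\item A pin is \emph{live} if one of its short lines is disjoint from $D$.
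\item A live pin is \emph{settled} if both points on its head are in $T$, and
each of its sites that meets $Y$ is touched.
\item If a settled pin has exactly two untouched sites, these two sites are
\emph{critical}.
\item A live pin is \emph{urgent} if it has at least $85$ touched sites, it is
not settled, and its head is not critical.
\end{itemize}

The procedure \emph{stops} as soon as Picker's opponent picks a point on a
critical site, or touches a $249$th site. In the first case, the \emph{final
site} is the remaining untouched site of a pin that made this site critical.
Otherwise the final site is any site that meets neither $D$ nor $T$.

Until then Picker uses the first of the following rules that applies. Rules
\R1--\R3 apply only while fewer than $248$ sites are touched.
\begin{itemize}
\item\textbf{\R1}: Pick the available point of an untouched site that contains
exactly one point of $D$.
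\item\textbf{\R2}: For some urgent pin, pick an available point on its head,
or a point of $Y$ on one of its untouched sites.
\item\textbf{\R3}: Pick a point of $Y$ on an untouched site.
\item\textbf{\R4}: Pick an available point on a touched site. If there is
none, pick an available idle point.
\end{itemize}

\subsection{Opening}

Let $d$ be even. The opening is a sequence of \emph{cycles}. At the start of a
cycle, write $S$ for the set of spent points. Xavier has a free move, a spot
is marked if and only if it has a coordinate in $S$, and Olivia has won all
the fields of $S$. Initially $S=\emptyset$.

In each cycle Xavier chooses a point $c$ and Olivia a point $u$. She treats
these as alternate picks in a \emph{first run} of the procedure, in which she
is Picker. This run starts from $(\emptyset,\{c\},\emptyset)$, where $c$ is
Xavier's first point. The \emph{script} of a cycle is as follows.
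\begin{enumerate}
\item Xavier plays a double $(c,c)$. If $c$ does not stop the first run, let
$u$ be Picker's reply. If it does, we call the cycle \emph{decisive}, and let
$u$ be a point on the final site.
\item Olivia fills field $c$. She begins with the spots of a long line
disjoint from $S+c+u$, and keeps $(c,u)$ for last. Xavier answers $(c,u)$ by
$(u,u)$, and each earlier move by its mirror.
\item Olivia plays in field $u$ and ends with $(u,c)$. Xavier answers each
earlier move by its mirror.
\begin{enumerate}
\item If the cycle is not decisive, she fills the field, beginning with the
spots of a long line disjoint from $S+c+u$. A new cycle then starts.
\item If it is decisive, she takes a short line $M$, disjoint from $S+u$, of a
pin whose head is the site of $c$. She plays only the spots $(u,w)$ with
$w\in M$.
\end{enumerate}
\end{enumerate}

\subsection{Middlegame}

The middlegame starts with Xavier's first departure from the script. Olivia's
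usual answer is to seize a double, an idea used in~\cite[Section~4.3]{BGKLN}
to delay Xavier's win. There are four cases.
\begin{enumerate}
\item \emph{In step 1, Xavier plays $(c,p)$ with $p\ne c$.} Olivia plays
$(p,p)$ and holds him until he plays $(p,c)$. She then leads a round at $c$.

\item \emph{In step 2, sent to $w\ne u$, he plays $(w,p)$ with $p\ne c$.} If
$p\ne w$, Olivia plays $(p,p)$ and holds him until he plays $(p,w)$. Whether
or not $p=w$, she is now in field $w$ and the only exit is $(w,c)$. Let $F$ be
the set of fresh points $x$ such that $(c,x)$ is empty.
\begin{enumerate}
\item If $F\ne\emptyset$, she plays $(w,c)$ and mirrors Xavier's moves in
field $c$ until he marks the last empty spot $(c,v)$ with $v\in F$.
\item If $F=\emptyset$, let $v=w$. This point is fresh, because $p=w$ would
give $u\in F$.
\end{enumerate}
She plays $(v,v)$ and holds him until he plays $(v,c)$. If $(c,p)$ is still
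empty, she makes a detour to $p$.

\item \emph{In step 2, sent to $u$, he plays $(u,p)$ with $p\ne u$.} If $p=c$
there is nothing to do. Otherwise Olivia plays $(p,p)$ and holds him until he
plays $(p,u)$. She then plays $(u,u)$ and holds him until he plays $(u,c)$.

\item \emph{In step 3, sent to $w$, he plays $(w,p)$ with $p\ne u$.} If
$p\ne w$, Olivia plays $(p,p)$ and holds him until he plays $(p,w)$. Whether
or not $p=w$, she then plays $(w,u)$ and holds him until he plays $(u,c)$.
\end{enumerate}

\subsection{Endgame}

Let $D$ be the set of fields that Olivia had won when Xavier left the script.
At the end of the middlegame, define three more sets:
\begin{itemize}
\item $T$ is the set of spent points outside $D$;
\item $Y$ is the set of fresh fields won by Xavier;
\item $K$ is the set of fresh fields $w$ in which Xavier has a mark $(w,j)$
with $j\notin D$.
\end{itemize}
Olivia acts as Picker in a \emph{second run} of the procedure, starting from
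$(D,T,Y)$. For each of her picks she leads a round at that point. The other
point spent in the round counts as Xavier's pick. When the run stops, she
leads a last round at a point $e\notin K$ on the final site.

\section{Strategy analysis}\label{sec:analysis}

We begin with the picking procedure. The following properties refer to the
moments before the pick that stops it.
\begin{itemize}
\item\textbf{\Q1}: At most $248$ sites are touched, and at most two pins have
$85$ or more touched sites. Rule \R2 is used at most three times for each pin,
and a pin for which it has been used three times is settled.
\item\textbf{\Q2}: If $|T|>20$, every site containing exactly one point of $D$
is touched.
\item\textbf{\Q3}: No pick is on a critical site, so critical sites stay
critical.
\item\textbf{\Q4}: An urgent pin has at most $96$ touched sites.
\item\textbf{\Q5}: A settled pin has at least two untouched sites.
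\item\textbf{\Q6}: $T\cup Y$ meets at most $248$ sites.
\end{itemize}

\begin{lemma}\label{lem:properties}
In a run from an admissible triple, properties \Q1--\Q6 hold, Picker always
has a rule to apply, and the run stops.
\end{lemma}

\begin{proof}
If $Y\ne\emptyset$, the pin that carries $Y$ is not live. So every live pin
has at most one site meeting $Y$. Note also that settled pins stay settled,
and that critical sites do not meet $Y$.

\emph{Property \Q1.} Picker never touches a $249$th site, and her opponent
stops the run by doing so. Three pins with $85$ touched sites each would need
at least $3\cdot85-3=252$ touched sites. For a given pin, \R2 can only supply
the two points on its head and one point on its site meeting $Y$. These three
picks settle it.

\emph{Property \Q2.} There are at most nine such sites and \R1 has priority.
They are all touched by Picker's ninth pick, right after which $|T|\le3+17$.

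\emph{Property \Q3.} Such a pick by the opponent stops the run. When Picker
uses \R1 we have $|T|\le20$, so no site is critical. Rules \R2 and \R3 pick on
a site meeting $Y$ or on the head of an urgent pin, and neither is critical.
Rule \R4 touches no new site.

\emph{Property \Q4.} Being settled and having a critical head are both
permanent. So an urgent pin has been urgent ever since it had exactly $85$
touched sites for the first time. Consider the picks made since then while
fewer than $248$ sites were touched. They are consecutive, and later picks
touch no new site. By \Q2, Picker made all of hers by \R2. The pin is still
not settled, so by \Q1 she made at most $2+3=5$ of them. Her opponent thus
made at most $6$, and $85+5+6=96$.

\emph{Property \Q5.} A pin that is settled from the start has at least $97$
untouched sites at that time. Now suppose that a pick settles a pin. Just
before that pick its head was already touched, hence not critical. So the pin
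was urgent or had fewer than $85$ touched sites. By \Q4 it has at least three
untouched sites after the pick. In both cases, if the number of untouched
sites later falls to two, then these are critical and \Q3 applies.

\emph{Property \Q6.} Before each of Picker's first $115$ picks we have
$|T|\le231$. So she makes these picks by \R1--\R3 as long as some site meeting
$Y$ is untouched. Rules \R1 and \R2 account for at most $9+6$ picks, and $Y$
meets at most $100$ sites. Hence all sites meeting $Y$ are touched by her
$115$th pick. Until they are, her opponent makes at most $114$ picks, so
$T\cup Y$ meets at most $3+100+9+6+114=232$ sites. Once they are, \Q6 follows
from \Q1.

Finally, suppose that Picker reaches \R4. Every site with exactly one point of
$D$ is touched, either because \R1 found no such untouched site or by \Q2. So
each untouched site has $0$ or $2$ available points. The number of available
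points is odd on her turn. Hence one of them is idle or on a touched site, and
\R4 can be carried out. By \Q1 the available points never run out before the
run stops, and $V$ is finite, so it does stop.\qed
\end{proof}

In a given run, call a set \emph{safe} if it is disjoint from $D$ and every
line disjoint from $D$ has at least two points outside it. A safe set contains
no line, even after one more point outside $D$ is added to it.

\begin{lemma}\label{lem:picking}
A run from an admissible triple has the following properties.
\begin{enumerate}
\item[(i)] $T\cup Y$ is safe at every moment before the stopping pick.
\item[(ii)] The stopping pick touches a new site. After it, $T$ meets at most
$249$ sites, the final site meets neither $D$ nor $T$, and $T+e$ contains a
line for each of the two points $e$ on the final site.
\item[(iii)] If the run starts from $(\emptyset,\{c\},\emptyset)$, then at all
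times at most $9$ sites contain exactly one point of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For long lines this is \Q6. A short line disjoint from $D$ belongs to a
live pin, and there are three possibilities.
\begin{itemize}
\item The pin is settled. By \Q5 it has two untouched sites, and they do not
meet $Y$.
\item Its head is critical. Then both points on the head are outside
$T\cup Y$.
\item Otherwise it has at least four untouched sites by \Q4, and at most one
of them meets $Y$.
\end{itemize}

(ii) The first two claims follow from the stopping rule and \Q1. Suppose that
the stopping pick is on a critical site. Then the final site is the only
untouched site of a settled pin, so either of its points completes a short
line. It does not have both points in $D$, since the pin is live, and it does
not have exactly one, by \Q2. Otherwise $T$ meets $249$ sites, and a point on
any other site completes a long line.

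(iii) Let $f$ be the number of such sites, and regard $c$ as the opponent's
first pick. Rules \R1 and \R3 never apply. Rule \R2 is used at most four
times, since it only picks points on the heads of two pins. An opponent's pick
followed by \R4 does not increase $f$, and one followed by \R2 increases it by
at most $2$. So $f\le8$ after Picker's picks and $f\le9$ after her
opponent's.\qed
\end{proof}

We now return to the game, with $d$ even.

\begin{lemma}\label{lem:opening}
Olivia can follow the script as long as Xavier does, and Xavier does not win
the game meanwhile. If he never leaves the script, she wins.
\end{lemma}

\begin{proof}
The first run is admissible because $|V|$ is even. By
Lemma~\ref{lem:picking}(i), every line has at least two points outside $S$.
The same holds for $S+c+u$ if the cycle is not decisive.

The required long lines exist because $S+c+u$ meets at most $250$ sites. In
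the decisive cycle, Lemma~\ref{lem:picking}(ii) shows that $S+u$ meets at most
$249$ sites and avoids the site of $c$. The $250$ pins with that head are
otherwise disjoint, so one of them avoids $S+u$. Thus $M$ exists.

Xavier's marks in field $c$ lie on spots of $S+c$, and those in field $u$ lie
on spots of $S+u$. Neither set contains a line, so Olivia wins both fields. If
the cycle is not decisive, all spots with a coordinate in $S+c+u$ get marked,
and $(u,c)$ sends Xavier to a full field. So the next cycle starts as
described.

Before step~3 of the decisive cycle, Xavier's marks in each field lie within a
set that contains no line, so he wins no field. During that step he only plays
in the $100$ fields of $M-c$, and every line has more than $100$ points. The
first run stops, so a decisive cycle occurs if he follows the script. At its
end Olivia has won all the fields of $S+c+u$, which contains a line by
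Lemma~\ref{lem:picking}(ii).\qed
\end{proof}

\begin{lemma}\label{lem:middle}
The middlegame is legal, and ends in a tidy position in which Olivia has a
free move. The triple $(D,T,Y)$ is admissible, and $D$ contains no line. The
set $K$ has at most $250$ points, no two of them on the same site.
\end{lemma}

\begin{proof}
Just before Xavier's departure, the exits are: none in case~1; $(w,c)$ in
case~2; $(u,c)$ in case~3; and $(w,u)$ and $(u,c)$ in case~4. Except when
$p=c$ in case~3, he marks a spot with two fresh coordinates whose mirror is
empty. If that spot is not a double, its mirror becomes the only exit in field
$p$. So each prescribed hold satisfies the hypothesis of Lemma~\ref{lem:hold},
and the prescribed moves remove the exits one by one. In case~1 the position
is tidy when the round at $c$ starts. In case~2, after Xavier plays $(v,c)$
there is no exit, and only $(c,p)$ can be empty in field $c$.

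In all cases the middlegame ends with Olivia being sent to the full field $c$,
and every marked spot then has a spent coordinate. So the position is tidy and
she has a free move.

Either one or three points outside $S$ are spent. Since $|S|$ and $|V|$ are
even, the number of fresh points is odd. The set $D$ is $S$, or $S+c$, or (in
a cycle that is not decisive) $S+c+u$, and its points are spent. So
$|T|\le3$. Moreover $D$ is empty or is the set picked at some moment of the
first run. By Lemma~\ref{lem:picking} it contains no line, meets at most $249$
sites, and has exactly one point on at most $9$ of them. As $D$ contains no
line, $Y\subseteq K$.

It remains to locate $K$ and $Y$. After the move with which he departs, Xavier
only plays in spent fields. So only that move and the earlier ones matter.
\begin{itemize}
\item In case~1 we have $D=S$, and field $c$ ends up spent. In case~3 we have
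$D=S+c$, and either $p=c$ or field $u$ ends up spent. In both cases
$K=Y=\emptyset$.
\item In cases 2 and 4, consider the field in which Olivia was playing, namely
$c$ or $u$. If she had already won it, then $K\subseteq\{w\}$. If not, $K$ is
contained in the set of spots that she had played there. This set is part of a
long line or of $M-c$. The claim about $K$ follows.
\item In case~2, Xavier's marks in a fresh field lie within $S+c$, or within
$S+p$ for field $w$. In case~4 of a cycle that is not decisive, they lie
within $S+c+u+p$. Each of these sets is a safe set of the first run plus one
point, so $Y=\emptyset$.
\item In case~4 of the decisive cycle, $Y\subseteq M-c$ and $c\in D$. So $Y$
lies on a pin whose head meets $D$.\qed
\end{itemize}
\end{proof}

\begin{corollary}\label{cor:olivia}
If $n\ge10^{10}$ and $d$ is even, Olivia wins $U(H_{n,d})$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:opening} we may assume that Xavier leaves the script. By
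Lemmas~\ref{lem:middle} and~\ref{lem:round}(ii), Olivia can lead all the
rounds of the second run, and between rounds the available points are exactly
the fresh points. Let $T$ now denote the picked set when this run stops. Both
points on the final site are fresh, and one of them, $e$, is not in $K$. By
Lemma~\ref{lem:picking}(ii) there is a line $L\subseteq T+e$.

Let $w\notin D\cup T\cup K$; this includes $w=e$. By
Lemma~\ref{lem:round}(i), when the last round starts Xavier's marks in field
$w$ still lie on spots of $D$. So he has not won this field, and he has no
mark on $L$ there. By Lemma~\ref{lem:round}(iii), Olivia wins it. The set
$D\cup T\cup K$ meets at most $249+249+250$ sites, so she wins all the fields
of a long line by the end of the last round.

Up to that time, Xavier cannot win a field of $D$ or the field $e$, and he
wins no fresh field outside $Y$. So all his fields lie in $T\cup Y$. By
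Lemma~\ref{lem:picking}(i) this is a safe set plus one point outside $D$, so
it contains no line. Olivia is therefore the first to win a line of
fields.\qed
\end{proof}

\begin{remark}
For $d=0$, fewer than $1000$ points are ever spent, and every move has one of
them as a coordinate. So Olivia wins within $2000|V|$ moves, on a board with
$|V|^2$ spots.
\end{remark}

\section{Results for Xavier}

\subsection{Arbitrary patterns}

The empty board is tidy, so Xavier can lead rounds from the first move on.

\begin{lemma}\label{lem:xavier}
Suppose that Xavier leads rounds from the start, that $Z$ is then the set of
spent points, and that he leads a last round at a fresh point $c$. If $Z+c$
contains a line and play is not interrupted, he wins every field outside $Z$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:round}(i), Olivia has no mark in these fields when the last
round starts. By Lemma~\ref{lem:round}(iii), Xavier owns all the spots of
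$Z+c$ in each of them before she plays there.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:xavier}]
(a) Xavier follows a winning strategy for the one-colour game. If it
prescribes a point $c$ that completes no line, then some other point is still
fresh, because $V$ contains a line. He leads a round at $c$, and treats the
point $u$ of this round as the opponent's reply. This reply completes no line,
since his strategy is winning. When the strategy prescribes a point that
completes a line, he leads a last round there, and afterwards plays
arbitrarily. The set $Z$ of points picked before that one contains no line. By
Lemma~\ref{lem:xavier}, Olivia never wins a field outside $Z$.

(b) The one-colour game cannot be drawn. If the second player wins it on $H$,
then the first player wins it on $H^+$ by starting with the new idle point.
Now apply (a).

(c) Let $L$ be a line of $\ell$ points. As long as two points of $L$ are
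fresh, Xavier leads a round at one of them. There are at most $\ell-1$ such
rounds, so they spend at most $2\ell-2$ points. If no point is fresh after
that, there is nothing to prove. Otherwise he leads a last round at the fresh
point of $L$, or at any fresh point if $L$ has none, and
Lemma~\ref{lem:xavier} applies.\qed
\end{proof}

\begin{remark}
In the proof of (a), Xavier wins the game whenever some line avoids $Z$. On
the $3\times3$ grid he picks the centre, Olivia picks another point, and he
picks the opposite one. Some side of the grid avoids the first two points, so
we recover the fact that he wins Ultimate Tic-Tac-Toe~\cite{BGKLN}.
\end{remark}

\subsection{An odd number of idle points}

\begin{proof}[of Theorem~\ref{thm:main}]
The case of even $d$ is Corollary~\ref{cor:olivia}. If $d$ is odd, the triple
$(\emptyset,\emptyset,\emptyset)$ is admissible. In the one-colour game, let
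the first player act as Picker in a run from this triple, and pick a point on
the final site when the run stops. By Lemma~\ref{lem:picking}, this point is
the first to complete a line. The set $Z$ of earlier picks meets at most $249$
sites, so some long line avoids it. With the strategy from the proof of
Theorem~\ref{thm:xavier}(a), Xavier wins all the fields of that line, and
Olivia never wins a line of fields.\qed
\end{proof}

\section{Conclusion}

Moving first in an Ultimate game can be a losing disadvantage, even when all
points look alike and both players have the same lines. For this to happen,
the second player must also win the one-colour game, so a single idle point
always removes her win.

Our patterns are very large, and we have not optimised the constants. We do
not know how small a pattern won by Olivia can be, or whether its lines can
all have two or three points. Our proofs rely on won fields remaining
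playable. They do not cover the variant in which a won field is closed, for
which game-playing programs have been developed~\cite{Rashid}, and we do not
know whether the second player can ever win there.

\end{document}
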